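# A SHARP THRESHOLD FOR CONVERGENCE OF THE FLOWS IN A SCALED TRUST REGION METHOD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The scaled piecewise-linear trust region method of Chen and Meyer is known to have only optimal accumulation points. We determine how flat the arc costs may be if this is to be improved to convergence of the commodity flows. We consider solvable convex multicommodity problems with locally Lipschitz marginal costs, in which each arc cost is affine or strictly convex and the flows on the strictly convex arcs determine all others. Suppose that near the optimum the strictly convex costs are no flatter than $|t|^r$ on arcs that carry flow and no flatter than $|t|^p$ on arcs that do not, where $2\le r\le p$. If $(p-2)(r-2)<2$, the flows converge for every bounded sequence of positive scale factors.

For every other pair $(p,r)$ we construct a three-commodity problem with $C^2$ costs on which they do not. The method is run with its published parameter values and suitable choices of those left open. It accepts every step and finds every improvement ratio close to 1, yet it sweeps back and forth along a segment of optimal solutions forever. For $p=r$ the threshold is $2+\sqrt2$.

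## 1. Introduction

The method of [Chen and Meyer 86] replaces the objective of a multicommodity problem by a scaled separable model, solves one piecewise-linear network problem per commodity, and tests the combined step against the true objective. Their Theorem 4.7 states that every accumulation point is optimal. Since the costs depend only on total arc flows, the optimal solutions may fill a polytope, and the theorem leaves open whether the flows of the individual commodities settle down.

This paper shows how far the theorem can be improved in that direction. The flatness of the costs is measured by two exponents $p$ and $r$, defined in section 2. On the resulting class of problems, convergence is guaranteed when $(p-2)(r-2)<2$ (Theorem 3.4) and can fail for every other pair (Theorem 5.3). Polynomial traffic costs of any degree satisfy the inequality, while costs with a point of fourth-order flatness at a positive flow do not.

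The threshold has a simple origin. An arc with cost $t^p$ that empties slowly can keep the improvement at iteration $i$ as large as $i^{-2(p-1)/(p-2)}$. The ratio test sees only a sum over all arcs. This improvement therefore conceals an oscillation of amplitude $a_i$ on an arc with cost $|t|^r$, provided that $a_i^r$ is smaller. The nonsummable amplitudes $a_i\approx1/i$ can be concealed exactly when $(p-2)(r-2)\ge2$. Most of our work is to show that the algorithm, with its own meshes and update rules, sustains such an oscillation and converts it into motion along the optimal set.

## 2. A Class of Multicommodity Problems

Let $A$ be the node-arc matrix of a directed network shared by $k$ commodities with supply-demand vectors $\mathbf b_q$. Let $x_{qj}$ be the flow of commodity $q$ on arc $j$, and let $t_j(\mathbf x)=\sum_q x_{qj}$. The problem is

$$\min\ f(\mathbf x):=\sum_j f_j(t_j(\mathbf x))\quad s.t.\quad \mathbf x\in\Omega:=\{\mathbf x\ge\mathbf 0\mid A\mathbf x_q=\mathbf b_q,\ q=1,\dots,k\}.\qquad\text{(MCP)}$$

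We write $\Omega^*$ for the optimal set and $F(\mathbf x):=f(\mathbf x)-\min_\Omega f$. We make two standing assumptions.

**(A1)** $\Omega^*$ is nonempty, and each $f_j$ is convex on $R$ with a locally Lipschitz derivative.

**(A2)** Each $f_j$ is either affine or strictly convex on $[0,\infty)$. If $J$ is the set of arcs of the second kind, then two points of $\Omega$ whose commodity flows agree on $J$ are equal.

The second part of (A2) excludes trivial ties on cycles of affine arcs, and it is automatic if there are no affine arcs. By strict convexity, each $j\in J$ has the same total flow $t_j^*$ in all optimal solutions. We call $j\in J$ *loaded* if $t_j^*>0$. For $2\le r\le p$, the class $P(p,r)$ consists of the problems that also satisfy the following condition.

**(A3)** There is a $c>0$ such that, for $j\in J$ and all $0\le t\le t'$ near $t_j^*$,

$$f_j'(t')-f_j'(t)\ \ge\ \begin{cases}c\,(t'-t)^{r-1}&\text{if } j \text{ is loaded},\\ c\,(t'-t)^{p-1}&\text{otherwise.}\end{cases}$$

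Nonaffine polynomials with nonnegative coefficients, continued linearly to negative arguments, satisfy (A3) with $r=2$ and $p$ equal to the largest degree. Traffic assignment costs are commonly of this kind.

When the costs have positive curvature at the optimum, convergence of the iterates is known for coordinate descent and other feasible descent methods [Luo and Tseng 92, 93]. More general results rest on the Łojasiewicz inequality [Absil, et al, 05], [Attouch, et al, 13], which for convex functions is equivalent to a Hölder error bound [Bolte, et al, 17]. The summation in Theorem 3.4 is taken from this literature. Its usual hypotheses require the improvement to dominate the squared step length, or the product of the step length and the gradient norm. The method studied here need not have either property when a cost has zero curvature. Ratio-driven scaling of a block-separable model has also been used in distributed learning [Dünner, et al, 18].

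The closest negative results are the nonconvergent examples of [Bolte and Pauwels 22] for alternating minimization, exact line search and mirror descent, and of [Bolte, et al, 24] for the Frank-Wolfe method. We borrow from them the idea of prescribing an orbit first and fitting the function afterwards. Their functions are built from prescribed level sets in the plane. Ours is a sum of arc costs on a fixed network and satisfies a Hölder error bound.

## 3. A Sufficient Condition for Convergence

At a point $\mathbf x\in\Omega$ with totals $t_j$, define

$$h(\mathbf d):=f(\mathbf x+\mathbf d)-f(\mathbf x),\qquad h_q^S(\mathbf d_q):=\sum_j\frac{f_j(t_j+\sigma d_{qj})-f_j(t_j)}{\sigma}.$$

Let $h_q^{PL}$ be obtained by interpolating each term of $h_q^S$ linearly between the integer multiples of a mesh size $\delta_q$. Put $h^S=\sum_qh_q^S$ and $h^{PL}=\sum_qh_q^{PL}$. Convexity gives $h^{PL}(\mathbf d)\ge h^S(\mathbf d)\ge\nabla f(\mathbf x)\mathbf d$.

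A direction $\mathbf d$ is *admissible* if $\mathbf x+\mathbf d\in\Omega$ and $|d_{qj}|\le\alpha_q$ for all $q,j$. Let $-V_q$ be the minimum of $h_q^S$ over admissible directions, and let $V=\sum_qV_q$.

The algorithm of [Chen and Meyer 86] has parameters

$$0<\gamma_1<\gamma_2<1,\quad 0<\rho_0<\rho_1<1<\rho_2<\rho_3,\quad 0<\eta_0<1,\quad 0<\sigma^0<\bar\sigma,$$

and radius vectors $\mathbf 0<\underline\alpha<\alpha^0$. It starts from any $\mathbf x^0\in\Omega$ with $\sigma=\sigma^0$ and $\alpha=\alpha^0$.

**Algorithm PLTR (one iteration)**

**step 1:** For each $q$, try $\delta_q=\alpha_q,\alpha_q/2,\dots$ until an admissible minimizer $\mathbf d_q$ of $h_q^{PL}$ passes the *$\eta$-test* $h_q^{PL}(\mathbf d_q)\le-\eta_0V_q$.

**step 2:** Let $\rho=h(\mathbf d)/h^{PL}(\mathbf d)$. If $\rho\ge\rho_0$, take $\mathbf s=\mathbf d$. Otherwise try a bounded number of points of the segment $[\mathbf 0,\mathbf d]$, looking for an $\mathbf s$ with $h(\mathbf s)\le\rho_0h^{PL}(\mathbf d)$.

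**step 3:** If an $\mathbf s$ was found, the iteration is *successful*. Then $\mathbf x\leftarrow\mathbf x+\mathbf s$, and $\alpha$ is either kept or replaced by $\max\{\gamma\alpha,\underline\alpha\}$ with $\gamma\in\{\gamma_1,\gamma_2\}$. Otherwise $\alpha\leftarrow\gamma_2\alpha$. The factor $\sigma$ is multiplied by $2$, $1$, $3/4$ or $1/2$, subject to $\sigma\le\bar\sigma$.

**Remarks:**

1) The choices in step 3 are determined by $\rho$. The only case we need explicitly is $\rho_1<\rho\le\rho_2$, in which $\sigma$ is unchanged and $\alpha\leftarrow\max\{\gamma_1\alpha,\underline\alpha\}$.

2) We stop only at an optimal point, and we consider infinite runs.

3) The vector $\alpha$ is always a multiple, at most 1, of a vector between $\underline\alpha$ and $\alpha^0$. Hence all radii are within a fixed factor of $\omega:=\min_q\alpha_q$.

In this section MCP belongs to $P(p,r)$. The letters $c$ and $C$ denote positive constants that do not depend on the iteration. Let $\ell(\mathbf x)$ be the linear part of the total cost of the affine arcs, and define the linear map

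$$M\mathbf x:=\big((t_j(\mathbf x))_{j\in J},\ \ell(\mathbf x)\big).$$

We begin with an error bound.

**Lemma 3.1** The set $\Omega^0=\{\mathbf x\in\Omega\mid f(\mathbf x)\le f(\mathbf x^0)\}$ is compact. For $\mathbf x\in\Omega^0$ and $\mathbf x^*\in\Omega^*$,

$$\|M(\mathbf x-\mathbf x^*)\|+\operatorname{dist}(\mathbf x,\Omega^*)\le CF(\mathbf x)^{1/p}.$$

**Proof:** A recession direction of $\Omega^*$ is nonnegative and has zero totals on $J$. It therefore vanishes on $J$, and is zero by (A2). Thus $\Omega^*$ is compact, and by convexity so is $\Omega^0$.

Since $\nabla f(\mathbf x^*)(\mathbf x-\mathbf x^*)\ge0$,

$$F(\mathbf x)\ge\sum_{j\in J}\big[f_j(t_j)-f_j(t_j^*)-f_j'(t_j^*)(t_j-t_j^*)\big]\ge c\sum_{j\in J}|t_j-t_j^*|^p.$$

The last inequality uses (A3) and $r\le p$ near $t_j^*$, and strict convexity and compactness elsewhere. Also $|\ell(\mathbf x-\mathbf x^*)|\le F(\mathbf x)+C\sum_{j\in J}|t_j-t_j^*|$. This bounds $M(\mathbf x-\mathbf x^*)$.

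Finally, $\Omega^*=\{\mathbf x\in\Omega\mid M\mathbf x=M\mathbf x^*\}$. The distance to the solution set of a consistent linear system is at most a constant times the residual [Hoffman 52], so the bound on the distance follows. □

All arguments of the $f_j$ that occur in a run thus lie in a bounded set. Put $\chi:=F^{1-1/p}$, and let $\Delta$ denote the decrease of $f$ in an iteration. The next lemma bounds this decrease from below.

**Lemma 3.2** At every iteration,

$$V\ge c\min\{\omega\chi,\ F,\ \chi^2/\sigma\}.\tag{3.1}$$

There are infinitely many successful iterations, each satisfies $\Delta\ge\rho_0\eta_0V\ge c\chi^2$, and $F(\mathbf x^i)\to0$.

**Proof:** Let $\mathbf x^*$ be the optimal point nearest to $\mathbf x$, at distance $D$. For $0\le\tau\le\min\{1,\omega/D\}$ the direction $\tau(\mathbf x^*-\mathbf x)$ is admissible. By (A1), its value under $h^S$ is at most $-\tau F+C\sigma\tau^2D^2$. Take

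$$\tau=\min\{1,\ \omega/D,\ F/(2C\sigma D^2)\}.$$

Then $V\ge\tau F/2$, and (3.1) follows because $F/D\ge c\chi$ by Lemma 3.1. Since $\chi^2\le CF$ and $\sigma\le\bar\sigma$, we also have $V\ge c\chi\min\{\omega,\chi\}$.

At an unsuccessful iteration,

$$(1-\rho_0)\eta_0V\le h(\mathbf d)-h^{PL}(\mathbf d)\le h(\mathbf d)-\nabla f(\mathbf x)\mathbf d\le C\omega^2,$$

so that $\omega\ge c\chi$. Unsuccessful iterations therefore cannot continue indefinitely at a nonoptimal point. They are also the only iterations that can reduce a radius below its threshold in $\underline\alpha$, and they reduce it by the factor $\gamma_2$. As $\chi$ is nonincreasing, $\omega\ge c\chi$ holds at all iterations, with a smaller $c$. Hence $V\ge c\chi^2$.

Steps 1 and 2 give $\Delta\ge\rho_0\eta_0V$ at successful iterations. The decreases are summable, so $F\to0$. □

We now bound the step in terms of the decrease. Let

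$$\theta:=2\Big(1-\frac1p\Big)\Big(1-\frac1r\Big).$$

**Lemma 3.3** At all sufficiently late successful iterations, $|s_{qj}|\le C\Delta F^{-\theta}$ for every commodity $q$ and loaded arc $j$.

**Proof:** We have $V\le C\Delta$ and $F^\theta=\chi^{2-2/r}\le C\chi$. It therefore suffices to bound $|s_{qj}|$ by $CV/\chi$ or by $CV/\chi^{2-2/r}$. We distinguish three cases, according to the smallest term in (3.1). By Lemmas 3.1 and 3.2, we may assume that $t_j$ is close to $t_j^*>0$.

*Case 1: $V\ge c\omega\chi$.* Then $|s_{qj}|\le C\omega\le CV/\chi$.

*Case 2: $V\ge cF$.* We use the standard device of removing a conformal component. Consider the vectors $\mathbf d'$ that lie componentwise between $\mathbf 0$ and $\mathbf d$ and satisfy $M\mathbf d'=M\mathbf d$ and $A\mathbf d'_q=\mathbf 0$ for all $q$. Choose one of least 1-norm.

Let $K$ be the closed cone of vectors $\mathbf v$ with $A\mathbf v_q=\mathbf 0$ whose nonzero components have the same signs as those of $\mathbf d'$. By minimality, $K$ contains no nonzero vector of $\ker M$, so $\|\mathbf v\|\le C\|M\mathbf v\|$ on $K$. There are finitely many such cones. Hence $\|\mathbf d'\|\le C\|M\mathbf d\|$ with a uniform constant.

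The direction $\mathbf d'$ is admissible, and $\nabla f(\mathbf x)\mathbf d'=\nabla f(\mathbf x)\mathbf d$. The difference $h^{PL}(\mathbf d)-\nabla f(\mathbf x)\mathbf d$ is a sum of nonnegative convex functions of the single components, each vanishing at 0. On loaded arcs these functions vanish only at 0. Since $\mathbf d$ minimizes $h^{PL}$, it follows that $\mathbf d'$ agrees with $\mathbf d$ on loaded arcs. As $\mathbf s$ is a multiple of $\mathbf d$, Lemma 3.1 applied at $\mathbf x$ and $\mathbf x+\mathbf s$ gives

$$|s_{qj}|\le C\|M\mathbf s\|\le CF^{1/p}=CF/\chi\le CV/\chi.$$

*Case 3: $V\ge c\chi^2/\sigma$.* Put

$$Q(e):=\tfrac12f_j(t_j+e)+\tfrac12f_j(t_j)-f_j(t_j+e/2).$$

Since $h^S(\mathbf d)\le0$ and $h^S(\mathbf d/2)\ge-V$,

$$V\ge\tfrac12h^S(\mathbf d)-h^S(\mathbf d/2)\ge Q(\sigma d_{qj})/\sigma.$$

The function $Q$ is nondecreasing in $|e|$ on each side of 0. By (A3), $Q(e)\ge c|e|^r$ for $e$ in a fixed neighborhood of 0. Because $\sigma V\le C\Delta\to0$, we eventually have $|\sigma d_{qj}|\le C(\sigma V)^{1/r}$. Therefore

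$$|s_{qj}|\le|d_{qj}|\le\frac{CV}{(\sigma V)^{1-1/r}}\le\frac{CV}{\chi^{2-2/r}}.\quad\square$$

Summing these bounds yields the first main result.

**Theorem 3.4** If MCP belongs to $P(p,r)$ and $(p-2)(r-2)<2$, then every infinite sequence generated by Algorithm PLTR converges to an optimal solution. This remains true if the scale factors are chosen in $(0,\bar\sigma]$ by any rule.

**Proof:** The hypothesis is equivalent to $\theta<1$. With $F_i=F(\mathbf x^i)$,

$$\sum_i(F_i-F_{i+1})F_i^{-\theta}\le\int_0^{F_0}\tau^{-\theta}\,d\tau<\infty.$$

By Lemma 3.3, the commodity flows on loaded arcs converge. On the other arcs of $J$ they lie between $0$ and $t_j(\mathbf x^i)\to0$. By (A2), the bounded sequence $\mathbf x^i$ has only one accumulation point, and this point is optimal because $F_i\to0$. The rule for $\sigma$ was not used. □

## 4. An Oscillating Subproblem

For the rest of the paper let $2\le r\le p$ and $(p-2)(r-2)\ge2$, so that $r>2$. The first component of the example is the function

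$$\Phi_1:=\mu\,[\phi(z_1)+\phi(z_2)],\qquad z_1=y_1+\xi+\zeta,\quad z_2=y_2+\xi-\zeta,$$

of four variables $y_1,y_2\in[0,112]$ and $\xi,\zeta\in[-300,300]$. The coefficient $\mu>0$ is chosen in section 5.

To describe $\phi$, define $a_m$ and $G_m$ for all integers $m$ by $a_{m+4}=a_m/8$, $G_{m+4}=-G_m/8$ and Table 1. Put $P_m=a_m+G_m$ and $N_m=a_m-G_m$.

| $m$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $a_m$ | 100 | 72 | 44 | 43/2 | 25/2 |
| $G_m$ | 56 | 45 | 18 | −3 | −7 |
| $P_m$ | 156 | 117 | 62 | 37/2 | 11/2 |
| $N_m$ | 44 | 27 | 26 | 49/2 | 39/2 |

Table 1 Interpolation data

**Lemma 4.1** There is a convex $C^2$ function $\phi$ with $\phi(0)=\phi'(0)=0$ and $c|z|^{r-2}\le\phi''(z)\le C|z|^{r-2}$ such that, for all $m$,

$$\phi'(G_m+a_m)+\phi'(G_m-a_m)=0.$$

**Proof:** We have $P_{m+4}=N_m/8$ and $N_{m+4}=P_m/8$. With Table 1, this shows that both sequences are positive and strictly decreasing, and that both are divided by 64 when $m$ increases by 8. Prescribe

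$$\phi'(P_m)=-\phi'(-N_m)=8^{-m(r-1)/4}.$$

These data are strictly increasing in the argument and are consistent with the relation $\phi'(z/64)=64^{1-r}\phi'(z)$. Interpolate them on $[P_8,P_0]$ and on $[-N_0,-N_8]$ by a $C^1$ function with positive derivative. Choose the end slopes so that the extension by this relation is $C^1$ away from 0.

Then $\phi''(z)/|z|^{r-2}$ is positive, continuous and invariant under $z\mapsto z/64$. It therefore lies between two positive constants. Since $r>2$, $\phi$ is also $C^2$ at 0. □

A *simultaneous step* replaces each of the four variables by its minimizer for $\Phi_1$, the other three being held at their old values. Let $G(a)$ be the unique root of $\phi'(G+a)+\phi'(G-a)=0$, so that $G(a_m)=G_m$. Let $\Pi$ be the projection onto $[0,112]^2$, and put $a=|z_1-z_2|/2$. Provided that the bounds on $\xi$ and $\zeta$ are not reached, the step is

$$\mathbf y^+=\Pi(\mathbf y-\mathbf z),\qquad \xi^+=\xi-\frac{z_1+z_2}2+G(a),\qquad \zeta^+=\zeta-\frac{z_1-z_2}2.$$

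Consequently, with $\mathbf e=(1,1)$,

$$\mathbf y^+=\Pi(\mathbf y-\mathbf z),\qquad \mathbf z^+=\mathbf y^+-\mathbf y+G(a)\,\mathbf e.\tag{4.1}$$

The next lemma shows that $\mathbf y$ crosses its range repeatedly, rebounding at each end with one eighth of its previous speed.

**Lemma 4.2** Start from $\mathbf y=(88,0)$, $\xi=0$, $\zeta=56$. The simultaneous steps $i=0,1,\dots$ divide into consecutive phases $l=0,1,\dots$ such that, for step $i$ in phase $l$:

(a) $8^l\le i+1\le40\cdot8^l$;

(b) each variable changes by an integer multiple of $8^{-l}/2$, of magnitude at most $100\cdot8^{-l}$;

(c) $|z_1|,|z_2|\le144\cdot8^{-l}$ and $|y_1-y_2|\le88\cdot8^{-l}$.

The accumulation points are exactly the points with $y_1=y_2=-\xi\in[0,112]$ and $\zeta=0$.

**Proof:** Consider (4.1) with the upper bound 112 replaced by any multiple $B\ge112$ of 7. Direct substitution gives Table 2.

| $i$ | $\mathbf y$ | $\mathbf z$ | $a$ | $G(a)$ |
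|---|---|---|---|---|
| 0 | (88, 0) | (144, −56) | 100 | 56 |
| 1 | (0, 56) | (−32, 112) | 72 | 45 |
| 2 | (32, 0) | (77, −11) | 44 | 18 |
| 3 | (0, 11) | (−14, 29) | 43/2 | −3 |
| 4 | (14, 0) | (11, −14) | 25/2 | −7 |
| 5 | (3, 14) | (−18, 7) | 25/2 | −7 |
| 6 | (21, 7) | (11, −14) | 25/2 | −7 |

Table 2 The first steps of a phase

From $i=4$ on, $\mathbf z$ has period two and $\mathbf y$ gains $7\mathbf e$ every two steps. No bound is violated up to $i=2B/7+1$, when

$$\mathbf y=(B-11,B)=B\mathbf e-\mathbf y^0/8,\qquad \mathbf z=(-18,7)=-\mathbf z^0/8.$$

In the variables $8(B\mathbf e-\mathbf y)$ and $-8\mathbf z$, this is the initial state again. The recursion keeps the form (4.1), with upper bound $8B$ and with $G(a)$ replaced by $-8G(a/8)$. These two functions agree at every $a_m$.

By induction, phase $l$ is a copy of the above orbit with $B=112\cdot8^l$, scaled by $8^{-l}$ and reflected when $l$ is odd. It has $32\cdot8^l+1$ steps, and summing these lengths gives (a). Parts (b) and (c) are read from Table 2 and the formulas for the step. Solving for $\xi$ and $\zeta$ gives $|\xi|\le256$ and $|\zeta|\le200$, so their bounds are never reached.

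Finally, $\mathbf z\to\mathbf 0$ and $y_1-y_2\to0$. The steps tend to zero, while $y_1$ approaches 0 and 112 at the starts of alternate phases. This proves the last assertion. □

## 5. A Nonconvergent Example

The oscillation of section 4 makes almost no progress, so by itself it would fail the ratio test. We conceal it behind a second component,

$$\Phi_2:=\tfrac12(u_1-u_2)^2+\tfrac1p|u_1|^p+\tfrac1p|u_2|^p,\qquad u_1,u_2\in[0,1].$$

Take three independent copies of $\Phi=\Phi_1+\Phi_2$. Divide the six variables of each copy into the groups

$$\{y_1,y_2\},\qquad\{\xi,u_1\},\qquad\{\zeta,u_2\}.$$

Commodity $q$ will control group $q+n \pmod 3$ of copy $n$. It thus controls one variable of each of the six kinds, and no two of its variables occur in the same term.

**Lemma 5.1** Minimizing the sum of the three copies is a problem of class $P(p,r)$ with three commodities and $C^2$ costs, on an acyclic network that does not depend on $p$ or $r$. Suppose that $\sigma=1$, all radii are equal, and the copies are in the same state. Then all commodities have the same subproblem, which separates into six problems. Each minimizes the change in $\Phi$ along one variable, interpolated on the mesh in the case of $h_q^{PL}$.

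**Proof:** For each of the five terms of each copy, create an arc with its own two endpoints.

For a variable $v\in[\underline v,\bar v]$ controlled by commodity $q$, create two sources and two sinks. Each has supply or demand $\bar v-\underline v$ of commodity $q$ and none of the other commodities. Join each source to each sink by a route. In this transportation problem, two routes carry $v-\underline v$ and the other two carry $\bar v-v$.

The variable occurs in one or two terms. For each occurrence with sign $+$, lead one of the first two routes through the arc of that term, using two connecting arcs. For sign $-$, use one of the other two routes. The remaining routes are single arcs. All arcs other than those of the terms have zero cost.

Sources have no incoming arcs and sinks have no outgoing arcs. A commodity can therefore use only the routes of its own variables, and at most one of these passes through any arc. Hence the feasible flows correspond one-to-one to the values of the variables.

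The total flow on the arc of a term equals the argument of that term plus a constant. Give the arc the correspondingly shifted cost. The totals are $z_1+600$, $z_2+600$, $u_1-u_2+1$, $u_1$ and $u_2$.

The optimal solutions are given by $\mathbf z=\mathbf 0$ and $\mathbf u=\mathbf 0$. Thus the first three arcs of each copy are loaded and the last two are not. Conditions (A1) and (A3) follow from Lemma 4.1 and the form of $\Phi_2$. Condition (A2) holds because every variable can be read from a commodity flow on the arc of some term. The assertions about the subproblems follow from the assignment of the groups. □

We next follow $\Phi_2$ through one iteration. Put

$$U:=\max\{u_1,u_2\},\qquad b:=|u_1-u_2|,\qquad\lambda:=U^{p-1}/b.$$

We will maintain the condition

$$3b\text{ is an integer power of }2,\qquad \tfrac14+\tfrac{\eta_0}{10}\le\lambda\le\tfrac85.\tag{5.1}$$

Below, $o(1)$ denotes a quantity that tends to zero with a bound $U_0$ on $U$, uniformly for fixed $p$ and $\eta_0$.

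**Lemma 5.2** Let $\eta_0\le1/2$, and let $U_0>0$ be sufficiently small in terms of $p$ and $\eta_0$. Suppose that the copies are in the same state, $\sigma=1$, and all radii equal a power of 2 that is at least 128. Suppose also that (5.1) holds, $U\le U_0$ and $\Phi_1\le U_0b^2$.

Then step 1 stops at the same mesh $\delta\in\{3b,\,3b/2\}$ for all commodities. The larger of $u_1,u_2$ is lowered by $\delta$, and the smaller is unchanged. This decreases $\Phi_2$ by at least $\eta_0b^2/2$ and preserves (5.1).

**Proof:** By (5.1), $b\le4U^{p-1}=o(1)\,U$. Lowering the larger or the smaller variable by $\tau b$, with $|\tau|\le6$, is therefore admissible. It decreases $\Phi_2$ by $b^2(D_1(\tau)+o(1))$ or $b^2(D_2(\tau)+o(1))$ respectively, where

$$D_1(\tau)=(\lambda+1)\tau-\tfrac12\tau^2,\qquad D_2(\tau)=(\lambda-1)\tau-\tfrac12\tau^2.$$

The true decreases are concave in $\tau$ and vanish at 0. The four variables of $\Phi_1$ contribute between $0$ and $4U_0b^2$ to the optimal decrease of either model. Adding the maxima of $D_1$ and $D_2$, we obtain

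$$V_q=b^2(1+\lambda^2+o(1)).$$

By (5.1), the values $D_2(\pm3/2)$, $D_1(-3/2)$ and $D_1(6)$ are negative and bounded away from zero. By concavity, the smaller variable does not move on any mesh $\delta\ge3b/2$, and the larger does not move on any mesh $\delta\ge6b$. The $\eta$-test therefore fails for $\delta\ge6b$. The meshes tried are powers of 2, so the next one is $3b$.

*The test passes at $\delta=3b$.* On this mesh the optimal decrease is $b^2(\max\{D_1(3),0\}+o(1))$, where $D_1(3)=3(\lambda-\frac12)$. Passing the test forces $D_1(3)\ge\frac34\eta_0$, that is, $\lambda\ge\frac12+\frac{\eta_0}4$. The unique best move of the larger variable is then $\tau=3$. Afterwards $b$ is doubled and $\lambda$ is replaced by $(1+o(1))\lambda/2$, so (5.1) holds.

*The test fails at $\delta=3b$.* Then $\lambda<4/5$, because

$$3(\lambda-\tfrac12)-\tfrac12(1+\lambda^2)\ge0.08\quad\text{on }[\tfrac45,\tfrac85].$$

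On the next mesh, $D_1(3/2)=\frac32(\lambda+\frac14)$ exceeds $D_1(3)$ by $\frac32(\frac54-\lambda)$. The unique best move is therefore $\tau=3/2$. It passes the test, because

$$\tfrac32(\lambda+\tfrac14)-\tfrac12(1+\lambda^2)\ge0.2\quad\text{on }[\tfrac14,\tfrac45].$$

Afterwards $b$ is halved. Since $U$ decreases by a factor $1+o(1)$, the new $\lambda$ lies between $(2-o(1))\lambda$ and $2\lambda$, so (5.1) again holds.

In both cases the decrease of $\Phi_2$ is at least $b^2(\frac34\eta_0+o(1))\ge\eta_0b^2/2$. □

Combining the two components shows that Theorem 3.4 is sharp.

**Theorem 5.3** Let $2\le r\le p$ and $(p-2)(r-2)\ge2$, and let $\varepsilon>0$. Run Algorithm PLTR with $\sigma^0=1$, $\gamma_1=1/2$ and $\eta_0\le1/2$. Let $\underline\alpha$ have equal components, and let $\alpha^0$ be a power of 2 times $\underline\alpha$. The other parameters are arbitrary.

Then there are a three-commodity problem of class $P(p,r)$ with $C^2$ costs and a feasible starting point such that:

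(a) at every iteration $|\rho-1|<\varepsilon$, the full step is accepted, and $\sigma=1$;

(b) the accumulation points of the iterates form a nondegenerate segment of optimal solutions.

**Proof:** By changing the unit of flow, we may assume that the components of $\underline\alpha$ equal 128. We may also assume that $\varepsilon<\min\{1-\rho_1,\rho_2-1\}$.

Use the problem of Lemma 5.1. Start each copy of $\Phi_1$ as in Lemma 4.2. Start each copy of $\Phi_2$ at $(U_0,\,U_0-U_0^{p-1})$, where $3U_0^{p-1}$ is a small power of 2. Then $\lambda=1$ and (5.1) holds.

We first choose $U_0$ and $\mu$. Whenever Lemma 5.2 applies, $U$ is replaced by $U-b$. Hence $U^{2-p}$ increases by $(p-2)(1+o(1))/\lambda$, which lies between $(p-2)/2$ and $5(p-2)$. Put $\nu=(p-1)/(p-2)$, and recall that $\frac58U^{p-1}\le b\le4U^{p-1}$. After $i$ such iterations we have

$$c_1(i+1)^{-\nu}\le b_i\le\frac{C_1U_0}{i+1},\tag{5.2}$$

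where $C_1$ depends only on $p$, and $c_1>0$ only on $p$ and $U_0$. Fix $U_0$ small enough for these estimates and Lemma 5.2, and such that $3C_1U_0\le1/2$ and $10U_0/\eta_0<\varepsilon$.

By Lemmas 4.1 and 4.2, the value of $\Phi_1$ after $i$ simultaneous steps is at most $\mu C_2(i+1)^{-r}$, with $C_2$ independent of $\mu$. The hypothesis on $p$ and $r$ is equivalent to $r\ge2\nu$. We can therefore fix $\mu$ so that

$$\mu C_2(i+1)^{-r}\le U_0c_1^2(i+1)^{-2\nu}\quad\text{for all } i\ge0.\tag{5.3}$$

Now suppose inductively that, at the start of iteration $i$:

- the copies are in the same state, and the variables of $\Phi_1$ have made $i$ simultaneous steps;
- Lemma 5.2 has applied at all earlier iterations;
- $\sigma=1$, and all radii equal a power of 2 that is at least 128.

By (5.2) and (5.3), $\Phi_1\le U_0b_i^2$, so Lemma 5.2 applies again. Let step $i$ belong to phase $l$. By (5.2) and Lemma 4.2(a), the accepted mesh satisfies

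$$\delta\le3b_i\le\frac1{2(i+1)}\le\frac{8^{-l}}2.$$

Both $\delta$ and $8^{-l}/2$ are powers of 2. By Lemma 4.2(b), the exact minimizing move of each variable of $\Phi_1$ is therefore a mesh point inside the trust region. An interpolant of a convex function lies above the function and agrees with it at mesh points. Hence this move is also the unique minimizer of the interpolant, and the variables of $\Phi_1$ make the next simultaneous step.

It remains to compute $\rho$. In each copy of $\Phi_2$ only one variable moves, and it moves to a mesh point. Its predicted and actual decreases thus have the same value $E\ge\eta_0b_i^2/2$. Per copy, the predicted decrease of $\Phi_1$ lies in $[0,4U_0b_i^2]$. By (5.2) and (5.3), its actual change has magnitude at most $U_0b_i^2$. Therefore

$$|\rho-1|\le\frac{5U_0b_i^2}{E}\le\frac{10U_0}{\eta_0}<\varepsilon.$$

The full step is accepted, $\sigma$ remains 1, and the radii are halved or remain at 128. This completes the induction and proves (a). Since $U\to0$, part (b) follows from Lemma 4.2. □

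**Remarks:**

1) The values $\sigma^0=1$ and $\gamma_1=1/2$ are those used in the experiments of [Chen and Meyer 86], where a small $\eta_0$ is recommended. The theorem covers all admissible thresholds $\rho_0,\dots,\rho_3$ and all bounds $\bar\sigma>1$.

2) Every accepted subproblem has a unique solution, so tie-breaking plays no role. The total flows on the strictly convex arcs converge. It is their division among the commodities that does not.

3) The arc costs can be made increasing on the feasible range. Number the nodes in topological order, and add to each arc a linear cost equal to a large multiple of the difference between the numbers of its ends. This adds a constant to $f$ on $\Omega$ and changes no subproblem.

## 6. Conclusions

On the class $P(p,r)$, the accumulation point theorem of [Chen and Meyer 86] can be improved to convergence of the commodity flows if and only if $(p-2)(r-2)<2$. Positive curvature on the loaded arcs gives $r=2$, and any $p$ is then allowed. If all nonaffine arcs are assigned a common exponent, the flows must converge below $2+\sqrt2$ and need not converge from that value on. In the latter case, neither a Hölder error bound nor improvement ratios uniformly close to 1 are enough.

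Two restrictions of the example should be noted. Its cost $\phi$ is self-similar and is not analytic at its minimum, and we do not know whether polynomial costs can produce the same behavior. Also, it uses $\sigma=1$ with $k=3$. It says nothing about variants that keep $\sigma\ge k$, for which the model overestimates the objective.
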